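# Linear Pricing Mechanisms without Price-Taking

Claude

*Autonomous unpublished manuscript*

## Abstract

Milgrom and Watt showed that linear prices with a small markup keep deadweight loss bounded in large non-convex markets when agents report truthfully. We obtain a bounded loss in *every equilibrium*.

We study quasilinear private-value economies with $n$ agents and $L$ goods, in which no agent trades more than $\Delta$ units and buyers have a known choke price $M$. The operator randomizes the quantity it sets aside on the scale of a single order, and repurchases any shortfall at price $M$. Under any information structure, every Bayes–Nash or coarse correlated equilibrium then has expected deadweight loss at most $26ML\Delta$ plus the cost of the markup. A variant with neither repurchases nor rationing loses an extra factor of $\log n$. If gains from trade grow linearly and unit costs are bounded away from zero, a markup that preserves these orders in $n$ avoids an expected deficit in every equilibrium of a large market.

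In convex economies with an outside supply at the price cap and Laplace supply shocks of scale at least $6\Delta$, the ordinary Walrasian mechanism also has bounded loss in every equilibrium. Its total loss is $O(1/n)$ if a fixed fraction of agents have strongly monotone demand or supply.

**Keywords:** Approximate efficiency, Market design, Market power, Non-convexity, Price of anarchy

**JEL Codes:** C72, D44, D47, D51, D61, D82

## 1 Introduction

The case for a linear pricing mechanism is usually made in two steps. One shows that the mechanism is nearly efficient when reports are truthful, and then that an agent gains little from misreporting when the others are truthful. Milgrom and Watt (2021) carry out both steps without convexity. Their operator sets aside a few units of each good and finances them with a markup, and the resulting loss does not grow with the market.

These two steps do not determine what happens when everyone is strategic. An agent's influence on prices depends on the others' reports, and there are equilibria in which everyone keeps substantial influence however large the market is. The known remedy is enough uncertainty to make each agent's influence vanish. If the operator creates that uncertainty by withholding about $W$ units, existing arguments bound the loss by roughly $W+n/W$, which is at best of order $\sqrt n$.

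We show that influence on prices does not have to vanish. Uncertainty on the scale of *one agent's order* is enough to bound the *total* loss independently of $n$.

The main tool is Theorem 1, a strategic counterpart of Milgrom and Watt's Bound-Form First Welfare Theorem. For any true valuations and any reports, it bounds the true deadweight loss by three terms: the agents' regret at not having reported truthfully, a covariance between prices and aggregate trade, and the value of unused goods. The first is nonpositive on average in equilibrium. Market clearing bounds the other two by the sizes of the shock and the set-aside.

Section 4 applies this inequality to two-sided quasilinear economies with private values. We assume that trades have size at most $\Delta$ and that buyers have a known choke price $M$. Indivisibilities, fixed costs and complementarities are allowed. Types and signals may be correlated in any way, and overbidding and dominated strategies are permitted.

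Theorem 2 bounds the expected loss in every equilibrium by $O(ML\Delta)$ plus the cost of the markup. The benchmark is the full first best, so the cost of randomizing is included. The mechanism repurchases shortfalls at price $M$, and the probability of doing so can be made any small constant. A variant that only ever uses anonymous linear prices, with no rationing, loses $O(ML\Delta\log n)$ plus the cost of the markup.

Theorem 3 shows that a vanishing markup pays for the mechanism in every equilibrium of a large market, provided that gains from trade grow linearly and unit costs are bounded below. This is weaker than the budget guarantee of Milgrom and Watt, which holds at every report profile. Proposition 2 explains why: their guarantee forces the existence of an equilibrium without trade.

Section 5 treats convex economies in which supply is subject to Laplace shocks and shortfalls are met from outside at the price cap. There the Walrasian mechanism needs no modification. Its loss is bounded in every equilibrium, and is $O(1/n)$ when a fixed fraction of agents have strongly monotone demand or supply at all prices up to the cap.

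### 1.1 An example

There is one divisible good, with $k\ge2$ buyers and $k$ sellers. Each buyer values up to two units at 4 per unit. Each seller can make up to two units at 2 per unit. The efficient surplus is $4k$.

Suppose that, for prices in $(0,6)$, each buyer and each seller respectively submit the schedules
$$1-\frac{p-3}{2k-1}\qquad\text{and}\qquad 1+\frac{p-3}{2k-1}.$$
A buyer who deviates and obtains $x$ units moves the clearing price to $2+x$ and earns $(2-x)x$. A seller who deviates and supplies $y$ units moves it to $4-y$ and earns $(2-y)y$. One unit is optimal for both. These schedules therefore form an equilibrium of the Walrasian mechanism, of the kind found by Wilson (1979), and half of the surplus is lost for every $k$.

A known set-aside $R$ does not help. For large $k$, the same schedules recentered at the price $3+R/(2k)$ and the quantities $1\mp R/(2k)$ again form an equilibrium.

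Now perturb supply by a few units. Because the whole market is so inelastic, the price moves by about one dollar per unit. It is often below 2 and often above 4, and an agent who is nearly committed to one unit forgoes valuable opportunities. *The inelasticity that creates market power also makes flexibility valuable.* Theorem 1 shows that the second effect outweighs the first once the shock is a few times the size of an order.

### 1.2 Related literature

The set-aside, the markup and the accounting of welfare by rationing losses are due to Milgrom and Watt (2021). Their welfare bounds concern truthful reports. Their incentive bounds, like those of Roberts and Postlewaite (1976) and Azevedo and Budish (2019), limit the gain from a unilateral misreport. Jackson and Manelli (1997) study convergence of equilibria under regularity conditions on the reported economy.

The closest results on equilibrium welfare build on Swinkels (2001), who used uncertainty to prove asymptotic efficiency for one good.

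- Cole and Tao (2016) study one-sided Walrasian auctions with gross substitutes. If no supply level has conditional probability above $1/W$, their relative loss is $O(\log W/W)$. This is $O(\log n/\sqrt n)$ for binomial supply, and it does not vanish for bounded shocks.
- Feldman, Immorlica, Lucier, Roughgarden and Syrgkanis (2016) allow complements in one-sided simultaneous uniform-price auctions. With independent values and random participation, their relative loss is $O(1/\sqrt n)$.

Both papers work by showing that individual influence on prices vanishes. When surplus grows linearly, as they assume, our relative loss is $O(1/n)$ with bounded shocks. Without uncertainty, Babaioff, Lucier, Nisan and Paes Leme (2014) obtain constant-factor guarantees under restrictions on complementarity and overbidding.

For one good, relative losses of order $1/n^2$, or nearly so, are known under distributional assumptions for equilibria with trade (Rustichini, Satterthwaite and Williams, 1994; Cripps and Swinkels, 2006) and for linear equilibria (Vives, 2011). Theorem 4(b) gives that rate for many goods and all equilibria, under different assumptions. The idea that shocks discipline submitted schedules goes back to Klemperer and Meyer (1989).

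Our proofs borrow three techniques. Passing from an inequality at each report profile to all equilibria is the smoothness method of Roughgarden (2015). As in Lucier and Paes Leme (2011), it covers correlated types because the deviation depends only on the agent's own type. Lemma 1(a) is a one-sided form of the change of variables used for objective perturbation in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011; Kifer, Smith and Thakurta, 2012). Our rounding is that of Beck and Fiala (1981); Nguyen and Vohra (2020) give related good-by-good bounds.

### 1.3 Notation

We write $e_\ell$ for a unit vector in $\mathbb R^L$, $\mathbf 1$ for the vector of ones, and $x^+,x^-\ge0$ for the positive and negative parts of $x$. The convex hull is denoted by $\operatorname{co}$. Expectation over the supply shock alone is $\mathbb E$. Expectation over everything, including types and reports, is $\mathbf E$. All strategies and tie-breaking rules are measurable.

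## 2 Model and preliminaries

### 2.1 Model

There are $L$ goods and $n$ **agents**, each a **buyer** or a **seller**. The operator holds an endowment $s\in\mathbb R^L_+$, possibly zero. Agent $i$ has a compact set $X_i\ni0$ of net trades, contained in $\mathbb R^L_+$ for a buyer and in $-\mathbb R^L_+$ for a seller.

A **valuation** is a bounded upper semicontinuous function $v_i:X_i\to\mathbb R$ with $v_i(0)=0$. A seller's valuation is minus her cost, so it is nonpositive. An agent's payoff is her valuation less her payment. She knows $v_i$ and reports a valuation $b_i$ from some message set that contains $v_i$.

**Assumption 1** (Bounded trades). *For all $i$ and $x\in X_i$, $\|x\|_1\le\Delta$.*

**Assumption 2** (Choke price). *If $i$ is a buyer, $x\in X_i$ and $x_\ell>0$, then $x-x_\ell e_\ell\in X_i$ and*
$$0\le v_i(x)-v_i(x-x_\ell e_\ell)<Mx_\ell .$$
*The same holds for every permitted report.*

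For example, with indivisible goods and free disposal, Assumption 2 holds whenever values are below $M$. It implies $0\le v_i(x)\le M\|x\|_1$ for buyers. Throughout, we put
$$P=[0,M]^L,\qquad K=6\Delta,\qquad \Lambda=ML\Delta .$$

**Allocations and efficiency.** An allocation $\omega=(x_i)$ is **feasible** if $\sum_ix_i\le s$. Its **surplus** is $\mathcal S(\omega)=\sum_iv_i(x_i)$. The largest feasible surplus is $\mathcal S^*$, and $\mathcal S^*-\mathcal S(\omega)$ is the **deadweight loss**.

**Prices.** The true and reported indirect utilities are
$$f_i(p)=\max_{x\in X_i}\{v_i(x)-p\cdot x\},\qquad g_i(p)=\max_{x\in X_i}\{b_i(x)-p\cdot x\}.$$
The maximizers in the second problem form the **reported demand** $D_i(p)$. The true **rationing loss** from bundle $x$ at price $p$ is
$$\mathcal R_i(p,x)=f_i(p)-v_i(x)+p\cdot x\ge0 .$$

### 2.2 Equilibrium

Given a mechanism, let $\Pi_i(b;v_i)$ be agent $i$'s payoff at reports $b$, averaged over the shock. Her **regret** is
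$$\rho_i=\Pi_i(v_i,b_{-i};v_i)-\Pi_i(b;v_i).$$
It is negative when her misreport is profitable.

**Definition 2.1.** An **equilibrium** is a joint distribution of $(v,b)$, independent of the shock, such that $\mathbf E\rho_i\le0$ for every $i$.

Reporting truthfully is always an available deviation. The definition therefore includes every Bayes–Nash, correlated or coarse correlated equilibrium, for every prior and every structure of signals about the other agents. It also includes truthful play. We do not study existence; with finitely many types, signals and messages, it follows from Nash's theorem.

### 2.3 Clearing prices and rounding

For a convex Lipschitz function $G:\mathbb R^L\to\mathbb R$ and a net supply $z\in\mathbb R^L$, let
$$\Phi_G(z)=\min_{p\in P}\{G(p)+z\cdot p\},$$
and let $p_G(z)$ be a minimizer. The function $\Phi_G$ is concave and Lipschitz, and every minimizer is a supergradient. Hence, for almost every $z$, the minimizer is unique and equals $\nabla\Phi_G(z)$.

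Take $G=\sum_ig_i$ and $p=p_G(z)$. The formula for the subdifferential of a maximum gives $\partial g_i(p)=-\operatorname{co}D_i(p)$ (Hiriart-Urruty and Lemaréchal, 2001, Section D.4.4). The first-order condition thus provides $\tilde x_i\in\operatorname{co}D_i(p)$ with
$$(p'-p)\cdot\Big(z-\sum_i\tilde x_i\Big)\ge0\qquad\text{for all }p'\in P.\tag{1}$$
These points can be rounded to demanded bundles, as we recall in Appendix A.

**Proposition 1** (Beck–Fiala rounding). *Under Assumption 1, there are $x_i\in D_i(p)$ with $\|\sum_ix_i-\sum_i\tilde x_i\|_\infty\le2\Delta$.*

## 3 Regret, rationing and inefficiency

Fix $z_0\in\mathbb R^L$ and let $z=z_0+\xi$. The **shock** $\xi$ has independent Laplace coordinates, each with density $e^{-|u|/K}/(2K)$. We need two facts about how the random price changes when a convex function is added to the objective. They are proved in Appendix B.1.

**Lemma 1.** *Let $G$ be convex and Lipschitz. Let $h\ge0$ be convex, with $|h(p)-h(p')|\le2\Delta\|p-p'\|_\infty$ for all $p,p'$. Then*

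*(a)* $\ \mathbb E\,h(p_G(z))\le\frac32\,\mathbb E\,h(p_{G+h}(z))$;

*(b)* $\ \|\mathbb E\,p_{G+h}(z)-\mathbb E\,p_G(z)\|_\infty\le\frac1K\,\mathbb E\,h(p_G(z))$.

In our application, $h$ is the value of choosing freely over being committed to one bundle. Part (b) then says that the effect of an agent's flexibility on the mean price is controlled by the value of that flexibility.

Fix true valuations $v$ and reports $b$. Let $p$ be the clearing price $p_{\sum_jg_j}(z)$, and let $\bar p=\mathbb Ep$. Suppose each agent receives some $x_i\in D_i(p)$ and pays $p\cdot x_i$. Let $p^i$ be the clearing price when $i$ alone switches to the truth. In this single-price market her regret is
$$r_i=\mathbb Ef_i(p^i)-\mathbb E[v_i(x_i)-p\cdot x_i].$$
Her **responsiveness** is minus the covariance between prices and her trade:
$$C_i=\mathbb E[(\bar p-p)\cdot x_i].$$

**Theorem 1** (Strategic Bound-Form First Welfare Theorem). *Under Assumption 1, for all valuations $v$, all reports $b$ and every agent $i$, we have $C_i\ge0$ and*
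$$\mathbb E\,\mathcal R_i(\bar p,x_i)\le2r_i+3C_i.\tag{2}$$
*Consequently, whether or not $\omega=(x_i)$ is feasible,*
$$\underbrace{\mathcal S^*-\mathbb E\,\mathcal S(\omega)}_{\text{deadweight loss}}\ \le\ 2\underbrace{\sum_ir_i}_{\text{regret}}+2\underbrace{\sum_iC_i}_{\text{responsiveness}}+\underbrace{\mathbb E\Big[p\cdot\Big(s-\sum_ix_i\Big)\Big]}_{\text{value of unused goods}}.\tag{3}$$

*Proof.* Fix $i$. We compare both her report and the truth with a hypothetical commitment to trade a fixed bundle $a\in X_i$ at any price. Define
$$G_a(\cdot)=\sum_{j\ne i}g_j(\cdot)-a\cdot(\cdot),\qquad J_a(\cdot)=\mathcal R_i(\cdot,a),\qquad H_a(\cdot)=g_i(\cdot)-b_i(a)+a\cdot(\cdot).$$
Let $q_a=p_{G_a}(z)$ be the price under the commitment, and put
$$j(a)=\mathbb EJ_a(q_a),\qquad h(a)=\mathbb EH_a(q_a).$$

Both $J_a$ and $H_a$ are nonnegative, convex and $2\Delta$-Lipschitz for $\|\cdot\|_\infty$. Up to constants, $G_a+H_a$ is the objective that defines $p$, and $G_a+J_a$ is the objective that defines $p^i$. Lemma 1 gives
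$$h(a)\le\tfrac32\mathbb EH_a(p),\qquad j(a)\le\tfrac32\mathbb EJ_a(p^i),\tag{4}$$
$$\|\bar p-\mathbb Eq_a\|_\infty\le h(a)/K,\qquad\|\mathbb Ep^i-\mathbb Eq_a\|_\infty\le j(a)/K.\tag{5}$$
Since $\|a\|_1\le K/6$, the truthful payoff satisfies
$$\begin{aligned}\mathbb Ef_i(p^i)&=v_i(a)-a\cdot\mathbb Ep^i+\mathbb EJ_a(p^i)\\&\ge v_i(a)-a\cdot\bar p-\tfrac16\big(h(a)+j(a)\big)+\tfrac23j(a).\end{aligned}\tag{6}$$

Now draw $a$ from the distribution of $x_i$, independently of the shock. Write $j_i$ and $h_i$ for the averages of $j(a)$ and $h(a)$. Because $g_i(p)=b_i(x_i)-p\cdot x_i$, the average of $\mathbb EH_a(p)$ is
$$\mathbb E[b_i(x_i)-p\cdot x_i]-\mathbb E[b_i(x_i)-\bar p\cdot x_i]=C_i.$$
Thus $C_i\ge0$, and (4) gives $h_i\le\frac32C_i$.

The average of $v_i(a)-a\cdot\bar p$ is $\mathbb E[v_i(x_i)-p\cdot x_i]-C_i$. Averaging (6) therefore yields $r_i\ge-C_i-\frac16h_i+\frac12j_i$. In summary,
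$$h_i\le\tfrac32C_i,\qquad j_i\le2r_i+\tfrac52C_i.\tag{7}$$

By (5), the Lipschitz bound and Jensen's inequality,
$$\mathcal R_i(\bar p,a)=J_a(\bar p)\le J_a(\mathbb Eq_a)+\tfrac13h(a)\le j(a)+\tfrac13h(a).$$
Averaging over $a$ and using (7) proves (2).

Finally, $\bar p\ge0$ implies $\mathcal S^*\le\sum_if_i(\bar p)+\bar p\cdot s$. Hence
$$\mathcal S^*-\mathbb E\,\mathcal S(\omega)\le\sum_i\mathbb E\,\mathcal R_i(\bar p,x_i)+\mathbb E\Big[\bar p\cdot\Big(s-\sum_ix_i\Big)\Big].$$
The last term equals $\mathbb E[p\cdot(s-\sum_ix_i)]-\sum_iC_i$. Together with (2), this proves (3). ∎

The individual errors $C_i$ need not be small. What matters is that their sum, $\mathbb E[(\bar p-p)\cdot\sum_ix_i]$, depends only on aggregate trade. Market clearing bounds this sum by the size of the shock, however many agents there are.

## 4 Two-sided non-convexities: the randomized markup mechanism

### 4.1 The mechanism

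The operator announces a markup $\alpha\in[0,1]$ and a safety margin $t\ge0$. Let $w_i=1+\alpha$ for buyers and $w_i=1$ for sellers.

**Definition 4.1** (Randomized markup mechanism).

1. Collect the reports. Then draw $\xi$ and set $z=s-(2\Delta+tK)\mathbf 1+\xi$.
2. For the scaled reports $b_i/w_i$, compute the clearing price $p$ at $z$ and round to demanded bundles $x_i$, as in Section 2.3.
3. Assign $x_i$ to agent $i$ and charge her $w_i\,p\cdot x_i$.
4. Apply one of the following rules, chosen in advance.
   - **Buy-back.** For each good in excess demand, take buyers in a fixed order. Repurchase each one's entire holding of that good at $M$ per unit, until the excess demand is gone.
   - **Cancellation** (for $t\ge\ln n$). If $\max_\ell\xi_\ell>tK$, cancel all trades and payments.

The computation consists of one convex program and a rounding step.

To check feasibility, consider good $\ell$. If $p_\ell=M$, no buyer demands it, by Assumption 2. If $p_\ell<M$, then (1) gives $\sum_i\tilde x_{i\ell}\le z_\ell$. In either case,
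$$\Big(\sum_ix_{i\ell}-s_\ell\Big)^+\le(\xi_\ell-tK)^+.\tag{8}$$
Both rules therefore always produce a feasible allocation. Step 4 changes the outcome with probability at most $Le^{-t}/2$. A repurchase never hurts a buyer, so a truthful agent always has a nonnegative payoff.

Under cancellation, every agent always receives a bundle that she demands, according to her report, at the anonymous linear prices for her side. When trade is cancelled, these prices are $M\mathbf 1$ for buyers and $0$ for sellers.

### 4.2 Approximate efficiency of all equilibria

Our main result is proved in Appendix B.2.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\hat\omega$ be the final allocation under either rule. For all valuations and all reports,*
$$\mathcal S^*-\mathbb E\,\mathcal S(\hat\omega)\le2\sum_i\frac{\rho_i}{w_i}+B,\qquad\text{where }B=(26+6t)\Lambda+\alpha nM\Delta .$$
*In particular, the expected deadweight loss is at most $B$ in every equilibrium. At every report profile, the expected budget deficit is at most $(11+6t)\Lambda$.*

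With buy-back and $\alpha=t=0$, every equilibrium loses at most $26ML\Delta$. For any $\delta\in(0,1)$, taking $t=\ln(L/\delta)$ keeps the probability of a repurchase below $\delta$, and the loss is still independent of $n$.

In an auction of the endowment $s$ with no sellers, take cancellation with $\alpha=0$ and $t=\ln n$. This mechanism uses one price vector, rations nobody and never runs a deficit. Every equilibrium loses at most $(26+6\ln n)ML\Delta$.

The first inequality also applies to repeated play with fresh shocks. If each agent's average regret is asymptotically nonpositive, the average loss is asymptotically at most $B$.

### 4.3 Budget balance

When there are sellers, we cannot both exclude deficits at every report profile and exclude inefficient equilibria. The reason is the familiar no-trade equilibrium.

**Proposition 2.** *Let $s=0$ and let Assumption 2 hold. Suppose buyers may report the zero valuation and sellers may report the cost $M\|x\|_1$. Consider a mechanism that, at every report profile, is feasible, runs no deficit, and gives each agent a nonnegative payoff according to her report. Then it has a Nash equilibrium without trade.*

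*Proof.* Let all agents make the reports just described. Buyers pay at most zero and sellers receive at least $M$ per unit, so there are no trades or transfers. A deviating seller cannot receive a positive payment. A deviating buyer who obtains $x$ must pay at least $M\|x\|_1\ge v_i(x)$. ∎

We can, however, avoid an expected deficit in equilibrium. The following result is proved in Appendix B.3.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $s=0$, true costs are at least $m\|x\|_1$, and $\mathbf E\,\mathcal S^*\ge\sigma n$, where $m,\sigma>0$. Set*
$$\alpha=\frac{48(1+t)M\Lambda}{m\sigma n},$$
*and suppose that $n$ is large enough that $\alpha\le1$ and $B\le\sigma n/2$.*

*(a) Under either rule, every equilibrium has no expected deficit, and its expected deadweight loss is at most*
$$B\le(1+t)\Big(26+\frac{48M^2\Delta}{m\sigma}\Big)\Lambda .$$

*(b) Suppose also that $\mathcal S^*\ge\sigma n$ surely and that reported costs are at least $m\|x\|_1$. Under cancellation, the probability of a deficit in any equilibrium is at most $2B/(\sigma n)+L/(2n)$.*

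Holding $M,L,\Delta,m,\sigma$ fixed, the relative inefficiency of every equilibrium is thus $O(1/n)$ under buy-back with fixed $t$. This is the rate that Milgrom and Watt obtain for truthful reports. Under cancellation with $t=\ln n$, it is $O(\log n/n)$. Unlike their markup, ours is set in advance from the bounds $m$ and $\sigma$.

### 4.4 Alternative mechanisms

With buy-back and $\alpha=t=0$, expected loss plus expected deficit is at most $37\Lambda$ in every equilibrium. No mechanism improves this worst-case guarantee by more than an absolute constant. This remains true if the mechanism may use nonlinear prices, know the prior and select its equilibrium.

**Proposition 3.** *For each $n\ge2L$, there are trade sets and a prior satisfying Assumptions 1 and 2 with the following property. In every interim individually rational Bayes–Nash equilibrium of every feasible mechanism, expected deadweight loss plus expected deficit is at least $\Lambda/108$.*

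The proof, in Appendix B.4, uses $L$ copies of the bilateral problem of Myerson and Satterthwaite (1983). It does not rule out smaller losses in thick markets. We also leave open whether the logarithm is necessary when repurchases are forbidden.

## 5 Convex economies: the Walrasian mechanism with uncertain supply

Suppose now that the sets $X_i$ are convex and that valuations and reports are concave. Net supply $z=s+\xi$ is determined by nature, as with renewable output less inelastic load. The component $s\in\mathbb R^L$ may be random and correlated with types and reports, while $\xi$ is independent of all of these. Shortfalls are met from outside at cost $M$ per unit, so surplus is
$$\mathcal S_z(\omega)=\sum_iv_i(x_i)-M\Big\|\Big(\sum_ix_i-z\Big)^+\Big\|_1 .$$

Demand sets are now convex, so the bundles $\tilde x_i$ in (1) need no rounding. The **Walrasian mechanism** implements them at the price $p$. We measure its loss against the maximum of $\mathcal S_z$ for the realized $z$.

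Call agent $i$ **$\gamma$-strongly monotone** if $f_i(p)-\frac\gamma2\|p\|_2^2$ is convex on $P$. An example is a seller with linearly increasing marginal costs whose capacity does not bind below the price cap. The condition restricts her true valuation only.

**Theorem 4.** *In the convex economy just described, suppose Assumption 1 holds and the coordinates of $\xi$ are independent Laplace variables of any scale at least $6\Delta$.*

*(a) Every equilibrium of the Walrasian mechanism has expected deadweight loss at most $9ML\Delta$.*

*(b) If at least $k\ge3L$ agents are $\gamma$-strongly monotone at every type profile, the expected deadweight loss in every equilibrium is at most*
$$\frac{4320\,L\Delta^2}{\gamma k}.$$

The proof is in Appendix B.5. When $k$ and the efficient surplus are both proportional to $n$, part (b) gives relative inefficiency $O(1/n^2)$. We do not assume that *reported* demand is elastic. The proof shows that equilibrium forces prices to respond little to the shock.

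## A Non-convexity and rounding

*Proof of Proposition 1.* Write each $\tilde x_i$ as a finite convex combination $\sum_a\lambda_{ia}a$ of bundles in $D_i(p)$. Call a weight *fractional* if it lies in $(0,1)$. Call good $\ell$ *heavy* if the sum of $|a_\ell|$ over all fractional weights $\lambda_{ia}$ exceeds $2\Delta$.

Suppose there are $k\ge1$ fractional weights. By Assumption 1, fewer than $k/2$ goods are heavy. An agent with a fractional weight has at least two, so there are at most $k/2$ such agents. Hence some nonzero change of the fractional weights preserves each agent's total weight and the aggregate trade in each heavy good. Move in that direction until a weight reaches 0 or 1, and repeat.

At the end, each agent has a single bundle. The aggregate trade in a good is unchanged while that good is heavy. Afterwards, each remaining fractional weight changes by at most one in total, so the aggregate changes by at most $2\Delta$. ∎

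## B Proofs omitted from the main text

### B.1 Proof of Lemma 1

**Part (a).** Let $\varphi$ be the density of $z$. If $\|u\|_1\le2\Delta$, then
$$\varphi(y+u)\ge e^{-1/3}\varphi(y)\ge\tfrac23\varphi(y)\qquad\text{for all }y.$$
Let $\eta_k$ be a smooth probability density supported in the Euclidean ball of radius $k^{-2}$. Put
$$G_k=\big(G+k\operatorname{dist}(\cdot,P)\big)*\eta_k+\tfrac1k\|\cdot\|_2^2,\qquad h_k=h*\eta_k .$$
These functions are smooth and convex, $G_k$ is strongly convex, and $\|\nabla h_k\|_1\le2\Delta$.

Let $q_k(z)$ and $q_k'(z)$ minimize $G_k(p)+z\cdot p$ and $G_k(p)+h_k(p)+z\cdot p$ over all of $\mathbb R^L$. They are the inverses of the diffeomorphisms $-\nabla G_k$ and $-\nabla(G_k+h_k)$. Their densities are therefore
$$\varphi(-\nabla G_k)\det\nabla^2G_k\qquad\text{and}\qquad\varphi(-\nabla G_k-\nabla h_k)\det(\nabla^2G_k+\nabla^2h_k).$$
Adding a positive semidefinite matrix to a positive definite one cannot lower the determinant. So the first density is everywhere at most $\frac32$ times the second. Let $\psi$ be $h$ composed with the projection onto $P$, which is bounded, continuous and nonnegative. Then
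$$\mathbb E\psi(q_k)\le\tfrac32\,\mathbb E\psi(q'_k).\tag{9}$$

To pass to the limit, fix $z$ at which $p_G(z)$ is unique. Let $T(p)=G(p)+z\cdot p$, with Euclidean Lipschitz constant $\lambda$, and let $\hat q_k$ be the projection of $q_k$ onto $P$. The convolution changes $G+k\operatorname{dist}(\cdot,P)$ by $O(1/k)$ uniformly. The quadratic term is nonnegative, and is $O(1/k)$ on $P$. Comparing the objective at $q_k$ and at $p_G(z)$ gives
$$T(\hat q_k)+(k-\lambda)\operatorname{dist}(q_k,P)\le T(q_k)+k\operatorname{dist}(q_k,P)\le\min_PT+O(1/k).$$
Thus $\operatorname{dist}(q_k,P)\to0$ and $T(\hat q_k)\to\min_PT$. By compactness and uniqueness, $q_k\to p_G(z)$.

The same argument applied to $G+h$ gives $q'_k\to p_{G+h}(z)$ for almost every $z$. Dominated convergence in (9) proves (a).

**Part (b).** Let $\Psi=\Phi_{G+h}-\Phi_G$. This function is Lipschitz, and
$$0\le\Psi(z)\le h(p_G(z)),\qquad\nabla\Psi=p_{G+h}-p_G\ \text{ almost everywhere}.\tag{10}$$
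The lower bound holds because $h\ge0$. The upper bound follows by evaluating the objective for $G+h$ at $p_G(z)$. In particular $\Psi$ is bounded, so integration by parts gives
$$\mathbb E\,\partial_\ell\Psi(z)=\tfrac1K\,\mathbb E[\Psi(z)\operatorname{sign}\xi_\ell].$$
By (10), the right side has absolute value at most $\frac1K\mathbb Eh(p_G(z))$. ∎

### B.2 Proof of Theorem 2

Let $\tilde v_i=v_i/w_i$. Before step 4, agent $i$'s payoff is $w_i[\tilde v_i(x_i)-p\cdot x_i]$. Steps 1–3 are therefore the market of Section 3 for the scaled valuations and reports. In this proof, $f_i$, $r_i$ and $C_i$ refer to that market, and $\tilde{\mathcal S}$ denotes scaled surplus. Buyers' values lie in $[0,M\Delta]$, so
$$\mathcal S(\omega)\ge\tilde{\mathcal S}(\omega)\ \text{ for all }\omega,\qquad\mathcal S^*\le\tilde{\mathcal S}^*+\alpha nM\Delta .\tag{11}$$

**The market before step 4.** Define
$$\Gamma=\mathbb E[(\bar p-p)\cdot z]=-\mathbb E[p\cdot\xi].$$
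Since $\mathbb E\xi=0$ and $\mathbb E|\xi_\ell|=K$,
$$\Gamma=\mathbb E\big[(\tfrac M2\mathbf 1-p)\cdot\xi\big]\le\tfrac12MLK=3\Lambda .\tag{12}$$
Apply (1) with $p'=\bar p$, Proposition 1, and the bound $\mathbb E|\bar p_\ell-p_\ell|\le M/2$. This gives
$$\sum_iC_i\le\Gamma+2\Delta\,\mathbb E\|\bar p-p\|_1\le4\Lambda .$$
Applying (1) with $p'=0$ and Proposition 1 gives
$$p\cdot\Big(s-\sum_ix_i\Big)\le p\cdot(s-z)+2\Lambda\le Z,\qquad\text{where }Z=(4+6t)\Lambda+M\|\xi^-\|_1 .\tag{13}$$
Here $\mathbb EZ=(7+6t)\Lambda$. Theorem 1 now implies
$$\tilde{\mathcal S}^*-\mathbb E\,\tilde{\mathcal S}(\omega)\le2\sum_ir_i+(15+6t)\Lambda .\tag{14}$$

**Buy-back.** By (8), good $\ell$ is repurchased only if $\xi_\ell>tK$, and then in quantity at most $\xi_\ell-tK+\Delta$. The expected repurchase bill $\beta$ therefore satisfies
$$\beta\le\tfrac12e^{-t}ML(K+\Delta)\le\tfrac72\Lambda .$$

By Assumption 2, the value a buyer gives up lies between zero and the compensation she receives. Repurchases thus lower expected surplus by at most $\beta$. They also raise each agent's expected payoff by some $\beta_i\ge0$, with $\sum_i\beta_i\le\beta$.

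Repurchases weakly raise the payoff from the truthful deviation as well. Hence $\rho_i\ge w_ir_i-\beta_i$, and so
$$\sum_ir_i\le\sum_i\rho_i/w_i+\beta .$$
By (11) and (14), the loss is at most
$$2\sum_i\rho_i/w_i+(15+6t)\Lambda+3\beta+\alpha nM\Delta\ \le\ 2\sum_i\rho_i/w_i+B .$$

**Cancellation.** Let $\mathcal O$ be the cancellation event. It does not depend on the reports, and its probability is $\delta\le L/(2n)$.

Because costs have no uniform upper bound, we truncate them. Put
$$v_i^\dagger=\max\{\tilde v_i,-M\Delta\},\qquad d_i=\mathbb E\big[(v_i^\dagger-\tilde v_i)(x_i)\,1_{\mathcal O^c}\big]\ge0 .$$
A bundle whose value is truncated yields a nonpositive payoff at every price in $P$. So truncation changes neither $f_i$ on $P$ nor $p^i$. Also, $f_i\le M\Delta$ on $P$ and $v_i^\dagger(x_i)-p\cdot x_i\ge-M\Delta$. Splitting the expectation between $\mathcal O^c$ and $\mathcal O$, the single-price regret for $v_i^\dagger$ satisfies
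$$r_i^\dagger\le\rho_i/w_i-d_i+2M\Delta\delta .$$
Similarly,
$$\mathbb E\,\tilde{\mathcal S}(\hat\omega)\ge\mathbb E\sum_iv_i^\dagger(x_i)-\sum_id_i-nM\Delta\delta .$$

Inequality (14) also holds for the valuations $v^\dagger$, whose efficient surplus is at least $\tilde{\mathcal S}^*$. Therefore
$$\tilde{\mathcal S}^*-\mathbb E\,\tilde{\mathcal S}(\hat\omega)\le2\sum_i\rho_i/w_i-\sum_id_i+5nM\Delta\delta+(15+6t)\Lambda .$$
Since $5nM\Delta\delta\le\frac52\Lambda$, the claimed bound follows from (11).

**Equilibrium and deficit.** The weights $w_i$ are constants, so averaging over an equilibrium bounds the expected loss by $B$.

Before step 4, the operator's net revenue is at least $p\cdot\sum_ix_i$, which is at least $-Z$ by (13). Under either rule, the expected deficit is thus at most $\mathbb EZ+\frac72\Lambda\le(11+6t)\Lambda$. ∎

### B.3 Proof of Theorem 3

The bound on $B$ follows by substituting $\alpha$. Let $Q$ be the total payment to sellers and $Y\ge0$ their total output, both zero upon cancellation. When trade takes place, buyers pay $(1+\alpha)(Q+p\cdot\sum_ix_i)$. By (13) and $\alpha\le1$, in all cases
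$$\text{net revenue}\ \ge\ \alpha Q-2Z-\text{repurchase bill}.\tag{15}$$
Feasibility and Assumption 2 give $\mathcal S(\hat\omega)\le M\|Y\|_1$.

**Part (a).** Truthful reporting yields a nonnegative payoff, so each seller's expected equilibrium payoff is nonnegative. Expected payments to sellers therefore cover their expected true costs. Using Theorem 2,
$$\mathbf EQ\ge m\,\mathbf E\|Y\|_1\ge\frac mM\,\mathbf E\,\mathcal S(\hat\omega)\ge\frac{m\sigma n}{2M}.$$
Thus $\alpha\,\mathbf EQ\ge24(1+t)\Lambda$. This exceeds $2\mathbb EZ+\frac72\Lambda=(17.5+12t)\Lambda$, so (15) proves the claim.

**Part (b).** Each seller's bundle is optimal for her report, so her payment covers her reported cost. Hence $Q\ge m\|Y\|_1\ge(m/M)\mathcal S(\hat\omega)$ in every realization.

Apply Markov's inequality to $\mathcal S^*-\mathcal S(\hat\omega)\ge0$. Except with probability $2B/(\sigma n)$, we have $\mathcal S(\hat\omega)\ge\sigma n/2$, and so $\alpha Q\ge24(1+t)\Lambda$.

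Except with probability $L/(2n)$, every $\xi_\ell$ is at least $-tK$, and so $2Z\le(8+24t)\Lambda$. Outside these two exceptional events, (15) shows that there is no deficit. ∎

### B.4 Proof of Proposition 3

Let $s=0$. For each good $\ell$, take one buyer with trade set $\{0,\Delta e_\ell\}$ and one seller with trade set $\{0,-\Delta e_\ell\}$. Give any remaining agents the trade set $\{0\}$. In units of $M\Delta/2$, let each buyer's value $\theta_\ell$ and each seller's cost $c_\ell$ be independent and uniform on $[0,1]$.

Let $I_\ell$ and $I'_\ell$ indicate that the buyer and the seller of good $\ell$ trade. Feasibility requires $I_\ell\le I'_\ell$. By the envelope formula and interim individual rationality, as in Myerson and Satterthwaite (1983), expected net revenue is at most
$$\sum_\ell\mathbf E\big[(2\theta_\ell-1)I_\ell-2c_\ell I'_\ell\big].$$
Expected surplus plus expected net revenue is then at most
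$$\sum_\ell\mathbf E(3\theta_\ell-1-3c_\ell)^+=\frac{4L}{27}.$$
The expected efficient surplus is $L/6$. The difference is $L/54$ units, or $\Lambda/108$. ∎

### B.5 Proof of Theorem 4

A Laplace variable of scale $K'>K$ is the sum of one of scale $K$ and an independent remainder. The remainder is zero with probability $(K/K')^2$ and is otherwise Laplace of scale $K'$, as one checks with characteristic functions. Absorbing the remainder into $s$, we may assume that the scale is $K$. Condition on $(v,b,s)$, and note that here $x_i=\tilde x_i$ and $\rho_i=r_i$.

**Part (a).** We can write
$$\mathcal S_z(\omega)=\sum_iv_i(x_i)+\min_{p'\in P}\ p'\cdot\Big(z-\sum_ix_i\Big).$$
So the efficient surplus is at most $\sum_if_i(\bar p)+\bar p\cdot z$. At the mechanism's allocation, (1) says that the minimum is attained at $p$. The realized loss is therefore at most
$$\sum_i\mathcal R_i(\bar p,x_i)+(\bar p-p)\cdot\Big(z-\sum_ix_i\Big).$$
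The last term has expectation $\Gamma-\sum_iC_i$, which is nonnegative by (1). Thus $0\le\sum_iC_i\le\Gamma$. By (2),
$$\mathbb E[\text{loss}]\le2\sum_ir_i+2\sum_iC_i+\Gamma\le2\sum_ir_i+3\Gamma .\tag{16}$$
Part (a) follows from (12).

**Part (b).** Let $i$ be strongly monotone, and use the notation of the proof of Theorem 1. The function $J_a$ is nonnegative and $\gamma$-strongly convex on $P$. Jensen's inequality gives
$$j(a)\ge\tfrac\gamma2\,\mathbb E\|q_a-\mathbb Eq_a\|_2^2 .$$
Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_2^2=2LK^2$, the Cauchy–Schwarz inequality yields
$$-\mathbb E[q_a\cdot\xi]\le2K\sqrt{L\,j(a)/\gamma}.$$

Next let $\Psi=\Phi_{G_a+H_a}-\Phi_{G_a}$. By (10) and integration by parts,
$$-\mathbb E[(p-q_a)\cdot\xi]=-\mathbb E[\nabla\Psi\cdot\xi]=\mathbb E\big[\Psi\,(L-\|\xi\|_1/K)\big]\le L\,h(a).$$
Adding the last two displays gives
$$\Gamma\le2K\sqrt{L\,j(a)/\gamma}+L\,h(a).$$

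Average this over $a$ and over $k$ strongly monotone agents, using the concavity of the square root. All $j_i$ and $h_i$ are nonnegative, so the resulting sums can be extended to all agents. By (7) and $\sum_iC_i\le\Gamma$,
$$\Gamma\le2K\sqrt{\frac L{\gamma k}\Big(2\sum_ir_i+\frac52\Gamma\Big)}+\frac{3L}{2k}\Gamma .$$
Because $k\ge3L$, the last term is at most $\Gamma/2$. Hence
$$\Gamma^2\le\frac{16K^2L}{\gamma k}\Big(2\sum_ir_i+\frac52\Gamma\Big).$$

Averaging over an equilibrium gives
$$(\mathbf E\Gamma)^2\le\mathbf E\,\Gamma^2\le\frac{40K^2L}{\gamma k}\,\mathbf E\Gamma .$$
Thus $\mathbf E\Gamma\le1440L\Delta^2/(\gamma k)$, and (16) completes the proof. ∎
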